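\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}_{\mathrm{obs}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{A Spectral Law for Minimum Sensing Navigation\\ under Small Motion Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

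\begin{document}
\maketitle

\begin{abstract}
We study a single-integrator robot with small Brownian motion noise that must reach a goal in a known map without collision. We ask for the least weighted sum of travel distance and sensed information over all causal sensors and controllers. Existing planners for this cost search only among Gaussian beliefs. We show that the unrestricted problem is governed by a deterministic one: translate a rigid body of one's choice through the obstacles, and pay, in nats per unit distance, twice the noise intensity times the principal Dirichlet eigenvalue of the body. For every obstacle set, and for missions that are subexponentially long in the inverse noise, this gives upper and lower bounds on the optimal cost. They differ by a factor arbitrarily close to one, an arbitrarily small change of the robot's radius, and a bounded number of nats per body used. Among separated convex obstacles of bounded size, placed periodically or by a local random rule, the bounds meet. There the optimal cost of a long, subexponential mission is asymptotic to a norm of the displacement, and a roadmap planner with an explicit non-Gaussian sensor comes arbitrarily close to it. We compute the norm for a square lattice when information has sufficient weight. If the clearance is also bounded, every policy with linear-Gaussian sensors is worse by a factor that grows at least logarithmically.
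\end{abstract}

\section{Introduction}
A robot that moves with noisy actuators must keep sensing in order to avoid obstacles. Sensing consumes power, computation and bandwidth, and the amount needed depends on the route. \citet{pedram2022} made this a planning problem by charging a weighted sum of the distance travelled and the information acquired. They posed it as a shortest path problem over Gaussian beliefs whose confidence ellipsoids avoid the obstacles. \citet{zinage2023} proposed the sampling-based planner IG-PRM* for that problem and studied its asymptotic optimality.

Optimality among Gaussian belief paths leaves the underlying question open: how much information does a robot need in order to arrive safely? A sensor can be nonlinear, a belief can have any shape, and the route can depend on the readings. Moreover, a confidence ellipsoid controls the risk at one instant, whereas a mission fails if a collision occurs at any instant. The unrestricted question is a partially observed control problem in which the observation channel is itself a design variable, so its state and its action are both infinite-dimensional.

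In this paper we answer the question when the noise is small. The answer is a version of the piano mover's problem. A belief that is sensed economically changes shape slowly, so the robot passes many obstacles with nearly the same belief, and its support moves like a rigid body $K$. Holding the belief inside $K$ against noise of intensity $\eps$ costs
\[
2\eps\lambda(K)\quad\text{nats per unit distance},
\]
where $\lambda(K)$ is the principal Dirichlet eigenvalue of $K$. The robot should therefore choose the route and the body together. Our main task is to prove that no policy, however adaptive, does substantially better.

\section{Related work}
\subsection{Belief space motion planning}
Sampling-based planners \citep{karaman2011} were carried to Gaussian beliefs by \citet{bry2011} among others, and this remains the usual setting \citep{mazouz2026,rose2026}. The minimum sensing planners of \citet{pedram2022}, \citet{pedram2023} and \citet{zinage2023} also optimize the sensor, within the linear-Gaussian class. We keep their dynamics and their cost, with isotropic noise and a known starting point. We remove the Gaussian restriction and constrain the probability that the whole mission fails.

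\subsection{Control under information constraints}
Data-rate theorems and invariance entropy quantify the information needed for stabilization and set invariance \citep{tatikonda2004,colonius2009}. For linear systems with quadratic cost, the tradeoff between information and performance is treated by \citet{tanaka2018} and \citet{kostina2019}. \citet{atay2026} relate the bit rate of a general nonlinear system to a directed information minimization over all causal policies. \citet{majumdar2022} and \citet{pacelli2026} bound the performance attainable with a given sensor. These results do not evaluate the minimum in terms of the geometry of obstacles.

The closest work is that of \citet{leighton2026}. They bound the information rate needed to hold a steady state by the entropy growth of the uncontrolled dynamics, attain the bound by probabilistic time reversal when those dynamics are state-independent, and identify the best steady state with a Schr\"odinger ground state. The rate $2\eps\lambda(K)$ for one fixed set $K$ is an instance of their principle, and our tracking sensor \eqref{eq:sensor} is their time-reversal kernel. They leave finite-time and first-passage tasks open. The link between information rate and Fisher information goes back to \citet{mayerwolf1984}, and the ground state of an interval appears in a pursuit problem of \citet{lifshits2015}. In navigation there is no steady state and no given set $K$. The new step is to extract both the bodies and the route from an arbitrary policy.

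\subsection{Motion in random environments}
\citet{karaman2012} studied speed limits for flight through a random forest. Our limit theorem for forests adapts methods of first-passage percolation \citep{kesten1993,alexander1997,tessera2014} and the curve-halving argument of \citet{burago1992}.

\subsection{Technical contributions}
\begin{enumerate}
\item For every obstacle set and small noise, we bound the cost of every causal policy from below by a deterministic spectral path length. We also turn any spectral plan into a policy of nearly the same cost, whose risk is at most a constant times that cost times $e^{-c_0/\eps}$ (Theorem~\ref{thm:main}). The two bounds use slightly different robot radii and different fees for changing bodies.
\item In forests of separated convex obstacles (Assumption~\ref{as:forest}) we determine the optimal cost of long, subexponential missions up to a factor $1+o(1)$, and show that a roadmap planner approaches it (Theorem~\ref{thm:forest}). For a square lattice and sufficient information weight we obtain a closed form (Proposition~\ref{prop:lattice}).
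\item When the clearance is bounded, we prove that linear-Gaussian sensors need at least order $\eps L\log(\eps L)$ nats to cover a distance $L\gg1/\eps$ (Theorem~\ref{thm:gauss}). In the setting of Theorem~\ref{thm:forest}, order $\eps L$ nats suffice.
\end{enumerate}

\subsection{Outline of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:problem} give the model and the problem, and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:main} proves the bounds for general environments. Section~\ref{sec:forest} treats forests, Section~\ref{sec:gauss} makes the comparison with Gaussian planning, and Section~\ref{sec:conclusion} concludes. Auxiliary proofs are in the appendices.

\subsection{Notation and convention}
The dimension is $d\ge2$ and logarithms are natural. $\B_\rho$ is the open ball of radius $\rho$ about the origin. Sums of sets are Minkowski sums. We write $|z|$ for the Euclidean norm of a vector and $|\gamma|$ for the length of a curve, and we identify a curve with its trace in set operations. The density of $\mathcal N(0,sI_d)$ is $g_s$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. The letter $C$ denotes constants that may change from line to line.

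\section{Preliminaries}\label{sec:prelim}
\subsection{Dynamic model}
Let $t$ be the commanded travel distance. The position of the robot is
\begin{equation}\label{eq:dyn}
X_t=x+U_t+N_t,
\end{equation}
where the command $U$ is $1$-Lipschitz with $U_0=0$, and $N$ is a Brownian motion with covariance $\eps tI_d$. At unit speed this is the model of \citet{zinage2023} with $W=\eps I_d$. The pauses in our policies can be replaced by short back-and-forth motions, so the results also hold if unit speed is required.

The obstacle set $\Xo\subset\R^d$ is closed and known to the robot. A robot of radius $r>0$ has free space
\[
\X_r=\{z:\dist(z,\Xo)>r\}.
\]

\subsection{Policies and their cost}
Let $(\F_t)$ be any filtration for which $N$ is a Brownian motion. A \emph{policy} consists of a subfiltration $\Y_t\subset\F_t$, a $\Y$-adapted command $U$, and a $\Y$-stopping time $\tau$. Here $\Y_t$ is what the robot knows at time $t$, namely its readings and its private randomness. The only restriction on the sensor is that it cannot see future noise.

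\paragraph{Travel cost:} This is $\E\tau$.

\paragraph{Information cost:} This is $\I=I(N;\Y_\infty)$. If readings $Y_j$ of the position are taken at times $\tau_j$, the chain rule gives the directed information $\I=\sum_jI(X_{\tau_j};Y_j\mid\text{earlier knowledge})$. For linear-Gaussian sensors with prior and posterior covariances $\hat P_j$ and $P_j$,
\begin{equation}\label{eq:logdet}
\I=\E\sum_j\tfrac12\big(\log\det\hat P_j-\log\det P_j\big),
\end{equation}
which is the information cost of \citet{pedram2022}.

\paragraph{Total cost:} This is $c=\E\tau+\alpha\I$. We write $\alpha=a/\eps$ with $a>0$ fixed. Under this scaling both terms are proportional to the distance covered.

\subsection{Entropy, Fisher information and eigenvalues}
The Fisher information of a density is $J(p)=4\int|\nabla\sqrt p|^2$. If $p$ has finite variance and finite entropy, then
\begin{equation}\label{eq:debruijn}
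\tfrac s2J(p*g_s)\le h(p*g_s)-h(p)\le\tfrac s2J(p).
\end{equation}
Indeed, by de Bruijn's identity the middle term equals $\frac12\int_0^sJ(p*g_u)\,du$, and convolution does not increase $J$ \citep{stam1959,barron1986}.

For a bounded open set $K$, let
\[
\lambda(K)=\min\Big\{\int|\nabla f|^2:\ f\in H^1_0(K),\ \int f^2=1\Big\}.
\]
A minimizer $\phi$ is a \emph{ground state}, and $J(\phi^2)=4\lambda(K)$. Enlarging $K$ does not increase $\lambda(K)$.

\subsection{Bodies and plans}
An \emph{$R$-body} is an open set $K\ni0$ in which every point can be joined to $0$ by a curve in $K$ of length less than $R$. We always take $R\ge1$. A \emph{leg} is a pair $(\gamma,K)$ of a rectifiable curve and a body. It is \emph{$r$-feasible} if $\gamma+\overline K\subset\X_r$. A \emph{plan} is a finite sequence $\Pi=(\gamma_i,K_i)_{i=1}^m$ of legs in which each curve starts where the previous one ends. It is $r$-feasible if all its legs are.

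\begin{lemma}\label{lem:thick}
If $O\ni0$ is open, connected and of diameter at most $M$, then $O+\B_\eta$ is an $R$-body for some $R$ depending only on $d,M,\eta$.
\end{lemma}
\begin{proof}
Take a maximal $\eta/3$-separated subset of $O$ that contains $0$. It has $n\le(1+6M/\eta)^d$ points, and the open balls of radius $\eta/3$ about them cover $O$. Since $O$ is connected, so is the graph that joins two of these points when their distance is less than $2\eta/3$. Its edges lie in $O+\B_\eta$. Any point of $O+\B_\eta$ reaches the graph by two segments in $O+\B_\eta$, each shorter than $\eta$. Hence $R=1+(n+2)\eta$ suffices.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
\subsection{Problem statement}
Let $G\subset\R^d$ be an open goal region. A run \emph{succeeds} if $\tau<\infty$, $X_\tau\in G$, and $X_t\in\X_r$ for all $t\le\tau$. For a risk level $\delta\in(0,1)$, we wish to determine
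\begin{equation}\label{eq:problem}
c^\star=\inf\big\{\E\tau+\alpha\I:\ \text{the policy succeeds with probability at least }1-\delta\big\}.
\end{equation}

\subsection{Spectral path length}
Define the \emph{weight} of a body, and the cost of a plan with a fee $\kappa$ per leg, by
\[
\omega(K)=1+2a\lambda(K),\qquad \D_\kappa(\Pi)=\sum_{i=1}^m\big(\omega(K_i)|\gamma_i|+\kappa\big).
\]
Let $D_r^{R,\kappa}(x,G)$ be the infimum of $\D_\kappa$ over $r$-feasible plans of $R$-bodies that start at $x$ and end in $G$. We use the same notation when $G$ is replaced by a point. A fee of order $1/\eps$ is the price of a bounded number of nats. A small length $\eta\in(0,1)$ will serve as a safety margin, and we abbreviate $\bar\omega=\omega(\B_\eta)$.

\section{Spectral PRM* Algorithm}\label{sec:algo}
\subsection{The roadmap}
The planner samples positions only. Its library $\mathcal K$ consists of all $(R+2)$-bodies that are unions of open balls of radius $\eta$ centred on the grid $(\eta/\sqrt d)\Z^d$. This library is finite and does not depend on the map or on $\eps$.

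\begin{algo}[Spectral PRM*]\label{alg:plan}
The inputs are a finite sample set $S$ containing $x$ and $y$, and parameters $r,R,\eta,\kappa$.
\begin{enumerate}
\item The vertices are the pairs $(z,K)\in S\times\mathcal K$ with $z+\overline K\subset\X_r$.
\item Join $(z,K)$ to $(z',K)$ with weight $\omega(K)|z-z'|$ if $|z-z'|\le2\eta$ and $[z,z']+\overline K\subset\X_r$.
\item Join $(z,K)$ to $(z,K')$ with weight $\kappa$.
\item Return the plan given by a shortest path from a vertex at $x$ to a vertex at $y$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:roadmap}
Let $\Pi$ be an $(r+4\eta)$-feasible plan of $R$-bodies from $x$ to $y$. Suppose that every point of its curves is within $\theta\eta$ of $S$, where $\theta\le1/2$, and that $\kappa\ge\eta\bar\omega$. Then Algorithm~\ref{alg:plan} returns an $r$-feasible plan of cost at most $(1+2\theta)\D_\kappa(\Pi)$.
\end{lemma}
\begin{proof}
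See Appendix~\ref{app:roadmap}.
\end{proof}

For independent uniform samples from a ball containing the plan, the hypothesis on $S$ holds almost surely for all large sample sizes.

\subsection{The sensor and the controller}
Let $\Pi$ be a plan of $R$-bodies from $x$ to $y$, and let $\theta\in(0,1)$. Replace each $K_i$ by $K_i\cup\B_\eta$. Append a leg of length zero at $y$ with $K_{m+1}=\B_\eta$, and put $K_0=K_1$. Let $p_i$ be the squared ground state of $K_i$. The robot moves in steps of duration $b=2R+3+2/\theta$, and we put $s=\eps b$.

\begin{algo}[Executing a plan]\label{alg:track}
Cut $\gamma_i$ into $\lceil|\gamma_i|/(b-\eta)\rceil$ arcs of length at most $b-\eta$. Leg $i$ is executed as one transfer step followed by one tracking step per arc. At the start of step $j$, let $z_j$ be the true position minus the current point of the plan.
\begin{enumerate}
\item \emph{Transfer step.} The sensor draws an independent $e_j\sim p_i$. It reports $Y_j=z_j-e_j$ and a point $\hat z_j$ of $(\eta/\sqrt d)\Z^d$ nearest to $z_j$. The controller picks a polygonal curve from $\hat z_j$ to $\hat z_j-Y_j$, of length less than $b$, inside $(K_{i-1}\cup K_i)+\B_{2\eta}$, and commands its increments. For definiteness it takes the first such polygon in a fixed enumeration of lists of rational interior vertices.
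\item \emph{Tracking step.} The sensor reports $Y_j$ drawn from the density
\begin{equation}\label{eq:sensor}
u\ \longmapsto\ \frac{g_s(u)\,p_i(z_j-u)}{(p_i*g_s)(z_j)}.
\end{equation}
If $|Y_j|\le\eta$, the controller commands the displacement $-Y_j$ and then the increments of the next arc.
\end{enumerate}
The robot pauses for the rest of each step. It stops moving and sensing after the last step, or earlier if no polygon exists or a tracking reading has $|Y_j|>\eta$.
\end{algo}

\section{Near-Optimality among All Policies}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix $d$, $a>0$ and $\theta,\eta\in(0,1)$. The constants below do not depend on $\Xo$, $r$, $x$, $G$, $\delta$ or $\eps$.
\begin{enumerate}
\item[(i)] There are $R_0,\kappa_1,C_1,\eps_1>0$ such that, for $\eps\le\eps_1$ and $r>5\eta$,
\[
(1+\theta)\,c^\star\ \ge\ (1-\delta)\,D_{r-5\eta}^{R_0,\,\kappa_1/\eps}(x,G)-C_1/\eps .
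\]
\item[(ii)] For every $R\ge1$ there are $\kappa_2,c_0>0$ with the following property. Let $\eps\le1$, and let $\Pi$ be an $(r+5\eta)$-feasible plan of $R$-bodies from $x$ to a point $y$ with $y+\B_{2\eta}\subset G$. Then Algorithm~\ref{alg:track} has cost at most $(1+\theta)\D_{\kappa_2/\eps}(\Pi)$ and fails with probability at most
$\varrho=4d\,\D_{\kappa_2/\eps}(\Pi)\,e^{-c_0/\eps}$.
If $\varrho\le\delta$, then
\[
c^\star\ \le\ (1+\theta)\,\frac{1-\delta}{1-\varrho}\,\D_{\kappa_2/\eps}(\Pi).
\]
\end{enumerate}
\end{theorem}

The factor $1-\delta$ comes from abandoning the mission at the outset with probability about $\delta$, as in variable-length compression with errors \citep{kostina2015}.

\subsection{Outline of the proof}
For part (i), we cut a run into blocks that are long compared with the obstacles, but over which the noise is small. If the robot survives a block, its position must lie near the set of points from which the commands of that block would have been safe. The robot knows this set, and each of its components is a body that can be carried along the commanded curve. A belief concentrated on such bodies has large Fisher information (Lemma~\ref{lem:spectral}), and Fisher information must be paid for by sensing (Lemma~\ref{lem:budget}). We then join the bodies that contain the true position into a plan. Part (ii) is a direct analysis of Algorithm~\ref{alg:track}.

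\subsection{A local spectral inequality}
\begin{lemma}\label{lem:spectral}
There is $R_0=R_0(d,\theta,\eta)$ with the following property. For a compact set $\Gamma$ and $r>4\eta$, put
\begin{align*}
F&=\{z:\ z+\Gamma\subset\X_{r-\eta}\},\\
\Lambda(z)&=\inf\{\lambda(K):\ K\text{ is an $R_0$-body},\ z+\Gamma+\overline K\subset\X_{r-4\eta}\}.
\end{align*}
Then every probability density $p$ with $J(p)<\infty$ satisfies
\[
\int_F\Lambda\,p\ \le\ \frac{1+\theta}{4}J(p)+\theta+\frac{2}{\theta\eta^2}\int_{F^c}p .
\]
\end{lemma}
\begin{proof}
The set $F$ is open, and we may assume it is nonempty. Let $\chi=(1-\dist(\cdot,F)/\eta)_+$ and $u=\chi\sqrt p$. Then $u^2=p$ on $F$, the support of $u$ lies in $F'=F+\B_{3\eta/2}$, and
\begin{equation}\label{eq:cut}
\int|\nabla u|^2\le\frac{1+\theta}{4}J(p)+\frac{1+1/\theta}{\eta^2}\int_{F^c}p.
\end{equation}

We localize $u$ by the IMS formula \citep{cycon1987}. Choose $M$ with $d\pi^2/M^2=\theta$. Let $\psi_j$ be the translates, by the points of $(M/2)\Z^d$, of $\prod_i\cos(\pi z_i/M)\mathbf 1_{\{|z_i|<M/2\}}$. Then $\sum_j\psi_j^2=1$ and $\sum_j|\nabla\psi_j|^2=\theta$ almost everywhere. Expanding the squares gives
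\begin{equation}\label{eq:ims}
\sum_j\int|\nabla(\psi_ju)|^2=\int|\nabla u|^2+\theta\int u^2 .
\end{equation}

Let $Q_j$ be the open cube of side $2M$ with the same centre as $\psi_j$, and let $O$ be a component of $Q_j\cap F'$. The restriction of $\psi_ju$ to $O$ belongs to $H_0^1(O)$. For $z\in O$, Lemma~\ref{lem:thick} shows that $K=O-z+\B_\eta$ is an $R_0$-body for a suitable $R_0$. Also $z+\overline K\subset F+\B_{3\eta}$, so $z+\Gamma+\overline K\subset\X_{r-4\eta}$. Thus $\Lambda(z)\le\lambda(K)\le\lambda(O)$, and
\[
\int_{O\cap F}\Lambda\,\psi_j^2\,p\le\lambda(O)\int_O(\psi_ju)^2\le\int_O|\nabla(\psi_ju)|^2 .
\]
Sum over $O$ and $j$, and apply \eqref{eq:ims} and \eqref{eq:cut}.
\end{proof}

The inclusions that define $F$ and $\Lambda$ are open conditions on $(z,\Gamma)$, with the Hausdorff metric on $\Gamma$. Hence $\Lambda$ is jointly upper semicontinuous, and the lemma applies to random $\Gamma$.

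\subsection{The information budget}
Fix a policy of finite cost. For a constant $s\in(0,1]$ to be chosen, let
\[
\ell=s/\eps,\qquad t_k=k\ell,\qquad Z_k=N_{t_k}.
\]
Block $k$ is the interval $[t_{k-1},t_k]$. Let $T$ be the first $k\ge1$ such that $\tau\le t_k$ or $X$ has left $\X_r$ by time $t_k$. Then $\ell(T-1)\le\tau$, so $\bar T=\E T$ is finite.

The robot need not know whether it has collided, so we reveal this in the analysis. Let $\G_0$ be trivial. For $k\ge1$, let $\G_k\subset\F_{t_k}$ be generated by $\Y_{t_k}$ and the events $\{T\le j\}$, $j\le k$. Let $\hat p_k$ be the conditional density of $Z_{k+1}$ given $\G_k$. It exists because $Z_{k+1}-Z_k$ has density $g_s$ and is independent of $\F_{t_k}$.

\begin{lemma}\label{lem:budget}
$\displaystyle \frac s2\,\E\sum_{1\le k<T}J(\hat p_k)\ \le\ \I+1+\Big(1+\frac d2\Big)\log\bar T .$
\end{lemma}
\begin{proof}
A positive integer variable of mean $\bar T$ has entropy at most $1+\log\bar T$. By the chain rule and data processing, for every $n$,
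\begin{equation}\label{eq:chain}
\I+1+\log\bar T\ \ge\ I(N;\G_n)\ \ge\ \sum_{k=0}^{n-1}I(Z_{k+1};\G_{k+1}\mid\G_k).
\end{equation}
Each term is finite, so $Z_{k+1}$ has a conditional density $\check p_{k+1}$ given $\G_{k+1}$. The term equals the expected relative entropy of $\check p_{k+1}$ with respect to $\hat p_k$.

The entropy $h(\hat p_k)$ is integrable, since it lies between $h(g_s)$ and the Gaussian maximum entropy bound. Hence $h(\check p_{k+1})$ is integrable too. Relative entropy is nonnegative, $\{T>k\}\in\G_k$, and $\E[\check p_{k+1}\mid\G_k]=\hat p_k$. Therefore the $k$th term of \eqref{eq:chain} is at least
\[
\E\big[\mathbf 1_{\{T>k\}}\big(h(\hat p_k)-h(\check p_{k+1})\big)\big].
\]
With $T_n=\min(T,n)$, the sum of these lower bounds is
\[
h(g_s)-\E h(\check p_{T_n})+\E\sum_{1\le k<T_n}\big(h(\hat p_k)-h(\check p_k)\big).
\]
Optional stopping gives $\E|Z_{T_n}|^2\le ds\bar T$. By the maximum entropy bound and Jensen's inequality, $\E h(\check p_{T_n})\le h(g_s)+\frac d2\log\bar T$. Finally $\hat p_k=\check p_k*g_s$, so \eqref{eq:debruijn} bounds each summand below by $\frac s2J(\hat p_k)$. Let $n\to\infty$.
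\end{proof}

\subsection{Construction of a plan from a successful run}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Consider a policy of finite cost $c$ that succeeds with probability at least $1-\delta$. Call block $k$ \emph{calm} if $|N_t-N_{t'}|<\eta$ for all $t,t'\in[t_{k-1},t_{k+1}]$. By Doob's inequality, a block fails to be calm with probability $q\le8ds/\eta^2$. Calmness of block $k$ is independent of $\{T\ge k\}\in\F_{t_{k-1}}$. The expected number of blocks $k\le T$ that are not calm is therefore $q\bar T$.

Apply Lemma~\ref{lem:spectral} to the $\G_k$-measurable set $\Gamma_k=x+U([t_{k-1},t_k])$ and the density $\hat p_k$. Denote the resulting objects by $F_k$ and $\Lambda_k$, and put $\lambda_k=\Lambda_k(Z_{k+1})$. If $k<T$ and block $k$ is calm, then $x+U_t+Z_{k+1}$ is within $\eta$ of $X_t\in\X_r$ throughout the block. Thus $Z_{k+1}\in F_k$. Conditioning on $\G_k$ and summing over $k$ gives
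\[
\E\sum_{k<T,\ k\text{ calm}}\lambda_k\le\frac{1+\theta}{4}\,\E\sum_{1\le k<T}J(\hat p_k)+\Big(\theta+\frac{2q}{\theta\eta^2}\Big)\bar T .
\]
Since $a\ell/s=\alpha$, Lemma~\ref{lem:budget} yields
\begin{equation}\label{eq:lambdas}
2a\ell\,\E\!\!\sum_{k<T,\ k\text{ calm}}\!\!\lambda_k\le(1+\theta)\alpha\Big(\I+1+\big(1+\tfrac d2\big)\log\bar T\Big)+\Big(2a\theta+\frac{4aq}{\theta\eta^2}\Big)\ell\bar T .
\end{equation}

Now fix a successful run and put $\kappa=\theta\ell$. On this run $\tau$ lies in block $T$. We build an $(r-4\eta)$-feasible plan through $X_{t_0},\dots,X_{t_{T-1}},X_\tau$. Note that any curve within distance $\eta$ of $X([0,\tau])$ can carry the body $\B_\eta$.

\emph{Calm blocks $k<T$.} Use the curve $t\mapsto x+U_t+Z_{k+1}$ with a body whose eigenvalue is arbitrarily close to $\lambda_k$. Join its ends to $X_{t_{k-1}}$ and $X_{t_k}$ by segments shorter than $\eta$ that carry $\B_\eta$. Up to an arbitrarily small error, these three legs cost at most $(1+2a\lambda_k)\ell+2\bar\omega\eta+3\kappa$.

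\emph{Other blocks, including block $T$.} Starting from $t_{k-1}$, mark each time in the block at which $N$ has moved a distance $\eta$ since the previous mark. Let $n_k$ be the number of marks after $t_{k-1}$. The squared increments of $N$ over the resulting pieces have conditional expected sum $ds$, so $\E[n_k\mid\F_{t_{k-1}}]\le ds/\eta^2$. On each piece, truncated at $\tau$, follow \eqref{eq:dyn} with the noise frozen at its initial value, and then return to the true position by a segment. This gives one leg that carries $\B_\eta$ and costs at most $\bar\omega(\ell+\eta(n_k+1))+\kappa$.

Let $D=D_{r-4\eta}^{R_0,\kappa}(x,G)$. On every successful run we have shown that
\[
D\le\tau+2a\ell\!\!\sum_{k<T,\ k\text{ calm}}\!\!\lambda_k+\bar\omega\ell\big(1+\#\{k\le T\text{ not calm}\}\big)+\sum_{k\le T}\big(3\kappa+\bar\omega\eta(n_k+2)\big).
\]
The right side is nonnegative on all runs. Taking expectations and using \eqref{eq:lambdas}, we get
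\[
(1-\delta)D\le(1+\theta)c+2\alpha\Big(1+\big(1+\tfrac d2\big)\log\bar T\Big)+\bar\omega\ell+\big((2a+3)\theta+\xi_1+\xi_2\big)\ell\bar T,
\]
where $\xi_1=q\big(\bar\omega+4a/(\theta\eta^2)\big)$ and $\xi_2=\bar\omega\eta(2+ds/\eta^2)/\ell$.

Choose $s$ so that $\xi_1\le\theta$, and then $\eps_1$ so that $\xi_2\le\theta$ for $\eps\le\eps_1$. There is a constant $C$ such that $2a(1+\frac d2)\log u\le\theta su+C$ for all $u\ge1$. The logarithmic term is therefore at most $\theta\ell\bar T+C/\eps$. Since $\ell\bar T\le c+\ell$,
\[
(1-\delta)D\le\big(1+(2a+7)\theta\big)c+C/\eps .
\]
Finally $D\ge D_{r-5\eta}^{R_0,\kappa}(x,G)$ and $\kappa=\theta s/\eps$. Running the argument with $\theta/(2a+7)$ in place of $\theta$ proves the claim.
\end{proof}

\subsection{Cost and safety of the executed plan}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $s=\eps b$, as in Algorithm~\ref{alg:track}. After the bodies are enlarged, the plan is $(r+4\eta)$-feasible, no weight has increased, and $\lambda(K_i)\le\lambda(\B_\eta)$.

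Put $e_j=z_j-Y_j$ in every step and $e_0=0$. Let $w_j\sim g_s$ be the noise of step $j$. Then $z_1=0$ and $z_{j+1}=e_j+w_j$. We continue this recursion through all scheduled steps even if the robot stops early. The actual readings are a function of the continued ones, so this can only increase the information.

\emph{Information.} We claim that $e_j\sim p_i$ throughout leg $i$. This is true in the transfer step by definition. In a tracking step, induction gives $z_j\sim p_i*g_s$, and \eqref{eq:sensor} then gives $(e_j,Y_j)\sim p_i\otimes g_s$. This proves the claim. By \eqref{eq:debruijn}, a tracking step therefore has
\[
I(z_j;Y_j)=h(p_i*g_s)-h(p_i)\le2\eps b\,\lambda(K_i).
\]
A transfer step has
\[
I(z_j;Y_j,\hat z_j)\le h(Y_j)-h(p_i)+H(\hat z_j)\le C .
\]
The last bound holds because $Y_j$ and the lattice variable $\hat z_j$ have bounded second moments, and $h(p_i)\ge h(g_1)-2\lambda(\B_\eta)$ by \eqref{eq:debruijn}.

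The offset $z_j$ is determined by $N$ and the earlier readings, and reading $j$ depends on them only through $z_j$. By the chain rule, $\I$ is at most the sum of the mutual informations above. A tracking step thus contributes at most $b\,\omega(K_i)$ to the cost, and leg $i$ contributes at most
\[
\frac{b}{b-\eta}\,\omega(K_i)|\gamma_i|+b\bar\omega+b+\frac{aC}{\eps}.
\]
Since $b/(b-\eta)\le1+\theta$, the cost bound follows for large enough $\kappa_2$. This bound includes the full scheduled duration and $b\ge2$, so there are at most $\D_{\kappa_2/\eps}(\Pi)$ steps.

\emph{Safety.} Call a step \emph{good} if $N$ stays within distance less than $\eta$ of its value at the start of the step and, for a tracking step, $|Y_j|\le\eta$. Tracking readings have density $g_s$. By Gaussian tail bounds, a step is bad with probability at most $4d\,e^{-c_0/\eps}$, where $c_0=\eta^2/(2db)$.

Suppose that all steps are good. In a tracking step $e_j\in K_i$, and the robot stays in $\gamma_i+K_i+\B_{2\eta}\subset\X_r$. In a transfer step, $\hat z_j$ is within $3\eta/2$ of $e_{j-1}\in K_{i-1}$, and $\hat z_j-Y_j$ is within $\eta/2$ of $e_j\in K_i$. A curve through $e_{j-1}$, $0$ and $e_j$ of length less than $2R+2\eta$ shows that the required polygon exists. During the step, the offset of the robot from the junction of the two legs stays in $(K_{i-1}\cup K_i)+\B_{4\eta}$, so the robot stays in $\X_r$. After the last transfer it lies in $y+\B_{2\eta}\subset G$. The failure probability is therefore at most $\varrho$.

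If $\varrho\le\delta$, run this policy with probability $(1-\delta)/(1-\varrho)$, and otherwise stop at once. This gives the bound on $c^\star$.
\end{proof}

\section{Asymptotic Optimality in Forests}\label{sec:forest}
The two halves of Theorem~\ref{thm:main} use different radii and different fees. We now give a class of environments in which both differences vanish in the limit.

\begin{assumption}\label{as:forest}
The set $\Xo$ is a union of compact convex sets, called trees, of diameter at most $M_0$ and at mutual distance at least $2r_0>0$. There are independent, identically distributed seeds indexed by $\Z^d$ such that $(\Xo-k)\cap[0,1]^d$ is a fixed measurable function of the seeds at $k+k'$, $|k'|\le M_0$, for every $k\in\Z^d$.
\end{assumption}

Examples are $\Z^d$-periodic forests, lattices with small independent perturbations, and Mat\'ern hard-core processes. The robot knows the realization.

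Let $\mathcal C=\{z:\dist(z,\Xo)\ge r_0\}$. For $z\in\R^d$, let $\bar z$ be the lexicographically first point of $\mathcal C$ nearest to $z$. The boundary of the $r_0$-neighbourhood of each tree lies in $\mathcal C$, so $|\bar z-z|\le M_0+2r_0$. Write $\bar D_r^{R,\kappa}(z,z')=D_r^{R,\kappa}(\bar z,\bar z')$.

\begin{theorem}\label{thm:forest}
Under Assumption~\ref{as:forest}, fix $a>0$ and $0<r<r_0$. The limit
\[
\mu_r(v)=\lim_{R\to\infty}\ \lim_{\kappa\to\infty}\ \lim_{n\to\infty}\frac1n\,\E\bar D_r^{R,\kappa}(0,nv)
\]
exists and is a norm. Consider problem \eqref{eq:problem} with $x=\bar0$ and $G=\bar v+\B_1$. Suppose that $\delta$ stays bounded away from $1$ and that
\begin{equation}\label{eq:regime}
\eps\to0,\qquad \eps|v|\to\infty,\qquad \eps\log(|v|/\delta)\to0 .
\end{equation}
Then, for every $\theta>0$, outside a set of forests whose probability tends to zero,
\[
\Big|\frac{c^\star}{(1-\delta)\,\mu_r(v)}-1\Big|\le\theta .
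\]
The upper bound is attained by Algorithms~\ref{alg:plan} and~\ref{alg:track}, with suitable parameters, enough samples, and the initial randomization of Theorem~\ref{thm:main}(ii).
\end{theorem}

The second condition in \eqref{eq:regime} says that the noise accumulated over the mission is much larger than a tree. The third excludes exponentially long missions and exponentially small risks. The proof uses three lemmas.

\begin{lemma}\label{lem:connect}
For $r_+<r_0$ there is a constant $A$ such that, for all $0<r\le r_+$ and $R,\kappa\ge1$,
\[
D_r^{R,\kappa}(z,z')\le A(|z-z'|+\kappa)\qquad(z,z'\in\X_r).
\]
The same bound holds for $\bar D_r^{R,\kappa}$ on all of $\R^d\times\R^d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:connect}.
\end{proof}

The function $\bar D=\bar D_r^{R,\kappa}$ is symmetric and satisfies the triangle inequality. Put $\Phi(v)=\E\bar D(0,v)$. Stationarity under $\Z^d$ and Lemma~\ref{lem:connect} give
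\begin{equation}\label{eq:subadd}
|\E\bar D(z,z')-\Phi(z'-z)|\le C\kappa,\qquad \Phi(u+v)\le\Phi(u)+\Phi(v)+C\kappa .
\end{equation}
By subadditivity, $\mu_r^{R,\kappa}(v)=\lim_n\Phi(nv)/n$ exists and is at most $\Phi(v)+C\kappa$. It is a norm lying between $|v|$ and $A|v|$. It increases with $\kappa$ and $r$, and decreases with $R$. Hence $\mu_r^R=\sup_\kappa\mu_r^{R,\kappa}$ and $\mu_r=\inf_R\mu_r^R$ are norms, and both monotone limits are uniform on the unit sphere.

The fee in Theorem~\ref{thm:main} grows as $\eps\to0$, so we need convergence in $v$ that is uniform in the fee.

\begin{lemma}\label{lem:uniform}
Let $\beta=1/(2d+2)$. For fixed $r$ and $R$ there is a constant $C$ such that, whenever $1\le\kappa\le|v|$,
\[
\E\big|\bar D_r^{R,\kappa}(0,v)-\mu_r^{R,\kappa}(v)\big|\le C|v|\,(\kappa/|v|)^\beta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\begin{lemma}\label{lem:radius}
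Let $0<r_-<r_+<r_0$ and $\theta>0$. For all sufficiently small $\eta$, we have $\mu_{r+\eta}\le(1+\theta)\mu_r$ whenever $r_-\le r\le r+\eta\le r_+$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:radius}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Let $\theta\le1/2$. By Lemma~\ref{lem:radius}, choose $\eta<1/2$ with $0<r-5\eta$, $r+9\eta<r_0$ and $\mu_{r+9\eta}\le(1+\theta)\mu_{r-5\eta}$. Below, $o(|v|)$ is meant in probability.

A plan that ends in $G$ can be continued to $\bar v$ at cost $A(1+\kappa)$. Take $\kappa=\kappa_1/\eps$, so that $\kappa\to\infty$ and $\kappa/|v|\to0$. Lemma~\ref{lem:uniform} gives
\[
D_{r-5\eta}^{R_0,\kappa}(\bar0,G)\ge\mu_{r-5\eta}^{R_0,\kappa}(v)-o(|v|)\ge\mu_{r-5\eta}(v)-o(|v|).
\]
By Theorem~\ref{thm:main}(i), $(1+\theta)^2c^\star\ge(1-\delta)\mu_r(v)-o(|v|)$.

For the upper bound, choose $R$ with $\mu^R_{r+9\eta}\le(1+\theta)\mu_{r+9\eta}$. Take $\kappa=\kappa_2/\eps$, with $\kappa_2$ given by Theorem~\ref{thm:main}(ii) for $(R+2)$-bodies. By Lemma~\ref{lem:uniform}, there is an $(r+9\eta)$-feasible plan of $R$-bodies from $\bar0$ to $\bar v$ of cost at most $(1+\theta)^2\mu_r(v)+o(|v|)$. By Lemma~\ref{lem:connect} we may take its cost, and hence its length, to be at most $C|v|$.

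Run Algorithm~\ref{alg:plan} with radius $r+5\eta$ and enough samples from $\bar0+\B_{C|v|}$. By Lemma~\ref{lem:roadmap} this loses a factor of at most $1+2\theta$. For the resulting plan, $\varrho\le C|v|e^{-c_0/\eps}$, which is $o(\delta)$ by \eqref{eq:regime}. Theorem~\ref{thm:main}(ii) now gives a policy that is admissible in \eqref{eq:problem} and has cost at most
\[
(1+\theta)^3(1+2\theta)(1-\delta)\mu_r(v)+o(|v|).
\]
Since $\mu_r(v)\ge|v|$ and $\theta$ is arbitrary, the theorem follows.
\end{proof}

\section{Comparison with Gaussian Belief Planning}\label{sec:gauss}
\subsection{An exactly solvable forest}
\begin{proposition}\label{prop:lattice}
Let $d=2$, $\Xo=\Z^2$, $0<r<1/2$ and $\nu=2\pi^2/(1-2r)^2$. If $a\nu\ge1/\sqrt2$, then
\[
\mu_r(v)=(1+a\nu)\,(|v_1|+|v_2|).
\]
\end{proposition}
\begin{proof}
Consider an $r$-feasible leg $(\gamma,K)$ with displacement $u$. Suppose that $|u_1|\ge1$. Any vertical segment in $K$ is then carried onto a line $\{z_1=k\}$ with $k\in\Z$. On such a line, $\X_r$ consists of open intervals of length $1-2r$. Every vertical section of $K$ is therefore a union of intervals of at most that length. The one-dimensional Poincar\'e inequality gives $\int|\partial_2f|^2\ge\frac\nu2\int f^2$ on $H^1_0(K)$. The same holds with the coordinates exchanged, so
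\[
\omega(K)\ge1+a\nu\cdot\#\{i:|u_i|\ge1\}.
\]
The hypothesis says that $(1+2a\nu)/\sqrt2\ge1+a\nu$. Whether the count is $0$, $1$ or $2$, it follows that $\omega(K)|\gamma|\ge(1+a\nu)(|u_1|+|u_2|-2)$. Summing over the legs with $\kappa\ge2(1+a\nu)$ gives the lower bound.

For the upper bound, follow the middle of one horizontal lane and then of one vertical lane. In each, carry a long rectangle of width slightly less than $1-2r$. Its weight is arbitrarily close to $1+a\nu$. Lemma~\ref{lem:connect} connects the endpoints.
\end{proof}

In this range, an asymptotically optimal route is thus L-shaped, however small the robot is, and it uses $\nu\eps$ nats per unit distance.

\begin{remark}
Holding a Gaussian covariance $P$ costs $\frac\eps2\Tr P^{-1}$ nats per unit distance \citep[Remark~3]{pedram2022}. If the $\chi^2$ confidence ellipse fits in a lane, this is at least $2\chi^2\eps/(1-2r)^2$. The optimal rate equals this expression at $\chi=\pi$. The next result shows that Gaussian sensing cannot complete a long mission at any such constant rate.
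\end{remark}

\subsection{Linear-Gaussian sensors}
A policy is \emph{linear-Gaussian} if its knowledge consists of a private seed and almost surely finitely many readings $Y_j=H_jX_{\tau_j}+V_j$, with independent standard Gaussian vectors $V_j$. The increasing times $\tau_j$ and the matrices $H_j$ may depend arbitrarily on the seed and on earlier readings. The controller is unrestricted. This class includes every way of following an IG-PRM* belief chain with such sensors.

\begin{theorem}\label{thm:gauss}
Suppose that every point of $\R^d$ is within distance $M$ of $\Xo$. Let $\eps\le1$, $L=\dist(x,G)$ and $n=\lfloor\eps L/2\rfloor$, and assume that $\log n>2(M+r)^2$. Every linear-Gaussian policy that succeeds with probability at least $1-\delta$ satisfies
\[
\I\ \ge\ \big((1-\delta)n-C\sqrt n\big)\Big(\frac{\log n}{4(M+r)^2}-\frac12\Big),
\]
where $C$ depends only on $d$ and $r$.
\end{theorem}
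\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Consider a forest of bounded clearance, such as the square lattice, in the setting of Theorem~\ref{thm:forest}. That theorem gives $c^\star=O(|v|)$. By Theorem~\ref{thm:gauss}, the best linear-Gaussian policy costs at least a constant times $\log(\eps|v|)\,c^\star$.

\section{Conclusion and Future Work}\label{sec:conclusion}
For small noise, we have bounded the cost of minimum sensing navigation over all causal policies by a shortest path problem for rigid bodies weighted by their Dirichlet eigenvalues. In forests satisfying Assumption~\ref{as:forest} and in the regime \eqref{eq:regime}, this determines the optimal cost to first order. When the clearance is also bounded, linear-Gaussian sensing loses an unbounded factor.

Several questions remain. If an environment forces a change of body every $O(1/\eps)$ units of distance, the fees matter at first order, and we do not determine them. Our sensor is freely designed, and its cost is measured in mutual information and not in transmitted bits. The body library is very large, and we make no claim of practical efficiency. Overlapping random obstacles and higher-order dynamics are natural next cases.

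\appendix
\section{Proof of Lemma~\ref{lem:roadmap}}\label{app:roadmap}
For a leg $(\gamma,K)$ of $\Pi$, let $\hat K$ be the union of the grid balls that meet $K$. Then $\hat K\in\mathcal K$, $K\subset\hat K\subset K+\B_{2\eta}$, and $\omega(\hat K)\le\min(\omega(K),\bar\omega)$.

Cut $\gamma$ into at most $|\gamma|/\eta+1$ arcs of length at most $\eta$. Move each cut point to a nearest sample, using the same sample on both sides of a junction. Each resulting chord exceeds its arc in length by at most $2\theta\eta$, so its length is at most $2\eta$. It also lies within $3\eta/2$ of $\gamma$. The chord plus the closure of $\hat K$ therefore lies in $\gamma+\overline K+\B_{4\eta}\subset\X_r$, and the chord is an edge of the roadmap. The new leg costs at most
\[
(1+2\theta)\omega(K)|\gamma|+2\theta\eta\bar\omega+\kappa\le(1+2\theta)\big(\omega(K)|\gamma|+\kappa\big).
\]
Sum over the legs. \qed

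\section{Proof of Lemma~\ref{lem:connect}}\label{app:connect}
Let $\rho=\min(1,r_0-r_+)/3$. Suppose that $z\in\X_r\setminus\mathcal C$, and let $\mathbf n$ be the unit vector pointing to $z$ from the closest point of the nearest tree. Move from $z$ in the direction $\mathbf n$ until $\mathcal C$ is reached, which takes a distance at most $r_0$. Carry the $1$-body $\B_\rho+(\rho-\zeta)\mathbf n$, where $0<\zeta<\min(\rho,\dist(z,\Xo)-r)$.

This body lies in the half-space $\{u:u\cdot\mathbf n\ge-\zeta\}$, so by convexity it stays farther than $r$ from that tree. It also stays within $2\rho$ of a curve whose distance to every other tree is at least $r_0$. Hence the leg is $r$-feasible. Treat $z'$ in the same way.

Join the two resulting points of $\mathcal C$ by a segment. The open $r_0$-neighbourhoods of the trees are disjoint, have bounded diameter, and each contain a ball of radius $r_0$. By a volume count, the segment meets at most $C(|z-z'|+1)$ of them. Replace each crossing by a detour along the boundary of a planar section of that neighbourhood. By convexity the detour has length at most $\pi(M_0+2r_0)$. The resulting curve lies in $\mathcal C$ and can carry $\B_\rho$.

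The three legs have weight $\omega(\B_\rho)$ and total length at most $C(|z-z'|+1)$, which proves the first bound. The second follows, after enlarging $A$, because $|\bar z-z|$ is bounded. \qed

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
Put $L=|v|$ and $\ell=L(\kappa/L)^\beta$, so that $\kappa\le\ell\le L$. No constant below depends on $\kappa$ or $v$. By Lemma~\ref{lem:connect}, there is $C'$ such that every plan from $\bar0$ to $\overline{2v}$ of cost at most $\bar D(0,2v)+1$ stays in $\B_{C'L}$. We take $C'>2$.

\emph{Variance.} Fix $z,z'\in\B_{C'L}$ and write $\bar D=\bar D(z,z')$. Near-optimal plans have length at most $CL$, so $\bar D$ depends on finitely many seeds. Group the seeds into cubes $Q$ of side $\lceil\kappa\rceil$, and let $\bar D^Q$ be the value after the seeds in $Q$ are resampled. The Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013} states that
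\[
\operatorname{Var}\bar D\le\sum_Q\E(\bar D^Q-\bar D)_+^2 .
\]

Let $Q^+$ be the closed cube obtained by enlarging $Q$ by a large constant depending on $d$, $R$, $M_0$ and $r_0$. Take a plan of cost at most $\bar D+\zeta$, with $0<\zeta\le1$. It meets at most $CL/\kappa$ of the cubes $Q^+$. If it misses $Q^+$, resampling changes neither its feasibility nor $\bar z$ and $\bar z'$, so $\bar D^Q\le\bar D+\zeta$. As $\zeta$ is arbitrary, at most $CL/\kappa$ cubes have $\bar D^Q>\bar D$.

If the plan meets $Q^+$, keep its parts before the first visit and after the last visit. Reconnect them in the new forest by Lemma~\ref{lem:connect}, using the new $\bar z$ or $\bar z'$ if the old one lies in $Q^+$. This shows that $\bar D^Q\le\bar D+C\kappa$. Hence $\operatorname{Var}\bar D\le C\kappa L$.

\emph{Uniformity in the endpoints.} A grid of mesh $\ell$ in $\B_{C'L}$ has at most $C(L/\ell)^{2d}$ pairs of points. The expected maximum of $|\bar D-\E\bar D|$ over these pairs is at most the square root of the sum of the variances, which is at most
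\[
C(L/\ell)^d\sqrt{\kappa L}=C\ell .
\]
Moving the endpoints to the grid changes $\bar D$ by at most $C\ell$. Together with \eqref{eq:subadd}, this gives a random variable $\mathcal E$ with $\E\mathcal E\le C\ell$ and
\begin{equation}\label{eq:unif}
|\bar D(z,z')-\Phi(z'-z)|\le\mathcal E\qquad\text{for all }z,z'\in\B_{C'L}.
\end{equation}

\emph{Halving.} Fix a realization with $\mathcal E\le C\ell$ and a plan from $\bar0$ to $\overline{2v}$ of cost at most $\bar D(0,2v)+1$. The theorem of \citet{hobby1965} states that, given $d$ integrable functions on an interval, the interval can be cut into at most $d+1$ pieces, and the pieces split into two families, so that each function has equal integrals over the two families. Apply it to the coordinates of the velocity of the plan.

We obtain at most $d+1$ arcs, with endpoints $z_j,z_{j+1}$, whose displacements sum to $v+O(1)$ in each family. Cutting the plan and joining each $z_j$ to $\bar z_j$ costs at most $C\kappa$. By \eqref{eq:subadd} and \eqref{eq:unif},
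\begin{align*}
2\Phi(v)&\le\sum_j\Phi(z_{j+1}-z_j)+C\kappa\le\sum_j\bar D(z_j,z_{j+1})+C\ell\\
&\le\bar D(0,2v)+C\ell\le\Phi(2v)+C\ell .
\end{align*}
Both ends of this chain are deterministic. Applying it to $2^iv$ gives
\[
2^{-i}\Phi(2^iv)-2^{-i-1}\Phi(2^{i+1}v)\le C\ell\,2^{-i\beta}.
\]
Summing over $i\ge0$ gives $\Phi(v)\le\mu_r^{R,\kappa}(v)+C\ell$. We already know that $\mu_r^{R,\kappa}(v)\le\Phi(v)+C\kappa$, and \eqref{eq:unif} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:radius}}\label{app:radius}
We use a Hardy inequality to show that eroding a body barely changes its eigenvalue, in the manner of \citet{davies2000}. Let $(\gamma,K)$ be an $r$-feasible leg from $z$ to $z'$, with $K$ an $R$-body. We claim that for all sufficiently small $\eta$, with a threshold independent of $R$,
\begin{equation}\label{eq:erode}
\bar D_{r+\eta}^{R',\kappa}(z,z')\le(1+\theta)\,\omega(K)|\gamma|+C_R\kappa\qquad(\kappa\ge1),
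\end{equation}
where $R'$ and $C_R$ do not depend on $\kappa$, the leg or the realization. If $\omega(K)\ge A$, this is Lemma~\ref{lem:connect}. If $\Xo$ is empty, it is trivial. So assume that $\lambda(K)\le A/(2a)$ and $\Xo\ne\emptyset$.

Let $\rho(u)=\dist(u,\Xo-\gamma)$ and $t=\rho-r$. Feasibility means that $t>0$ on $\overline K$. On $K$ we have $|\nabla t|=1$ almost everywhere. Since $\rho(u)^2-|u|^2$ is concave, $\Delta t\le(d-1)/r$ on $K$ in the sense of distributions. Test this against $f^2/t$ for $f\in C_c^\infty(K)$ to get
\[
\int\frac{f^2}{t^2}-2\int\frac ft\,\nabla f\cdot\nabla t\le\frac{d-1}{r}\int\frac{f^2}{t}.
\]
Thus $\|f/t\|_2\le2\|\nabla f\|_2+\frac{d-1}{r}\|f\|_2$. By density this holds for the ground state $\phi$ of $K$, so $\|\phi/t\|_2\le C$ with $C$ independent of $R$.

Let $\chi=\min\{1,\log_+(t/(2\eta))/\log(\eta^{-1/2})\}$. This function vanishes for $t\le2\eta$ and equals one for $t\ge2\sqrt\eta$. Therefore
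\[
\|\nabla(\chi\phi)\|_2\le\sqrt{\lambda(K)}+\frac{C}{\log(1/\eta)},\qquad\|\chi\phi\|_2\ge1-C\sqrt\eta .
\]
Since $\chi\phi\in H^1_0(K\cap\{t>3\eta/2\})$, for small $\eta$ some component $O$ of this open set has $\omega(O)\le(1+\theta)\omega(K)$.

Pick $u\in O$. By Lemma~\ref{lem:thick}, $K'=O-u+\B_{\eta/4}$ is an $R'$-body. Since $t\ge5\eta/4$ on $u+\overline{K'}$, the leg $(\gamma+u,K')$ is $(r+\eta)$-feasible. As $|u|<R$, Lemma~\ref{lem:connect} joins its ends to $\bar z$ and $\bar z'$ at a cost of at most a constant times $\kappa$. This proves \eqref{eq:erode}.

Summing \eqref{eq:erode} over the legs of a plan gives $\bar D_{r+\eta}^{R',\kappa}(0,v)\le(1+\theta)\bar D_r^{R,C_R\kappa}(0,v)$. Passing to the limits in $n$ and $\kappa$ gives $\mu_{r+\eta}\le\mu_{r+\eta}^{R'}\le(1+\theta)\mu_r^R$. Now let $R\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
Let $X$ continue according to \eqref{eq:dyn} after time $\tau$. Divide $(0,n/\eps]$ into $n$ equal blocks. In each block, rescale time to $(0,1]$, so that the noise is a standard Brownian motion.

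Consider an auxiliary Kalman filter that is told the entire past, including the true position, at the start of the block, and then processes the robot's readings. Its conditional law for the position is Gaussian, with some covariance $\Sigma_t$. The Kalman covariance recursion is monotone in its initial value. Hence $0\prec\Sigma_t\preceq tI_d$, and $\Sigma_t$ is at most the robot's own covariance.

Reading $j$ contributes $\frac12\log\det(I+H_j\hat P_jH_j^\top)$ to \eqref{eq:logdet}, and this is monotone in $\hat P_j$. It follows that $\I\ge\E\sum_ki_k$, where $2i_k$ is the sum of the downward jumps of $\log\det\Sigma_t$ in block $k$.

The function $\log\det(\Sigma_t/t)$ vanishes for small $t$ and is nonpositive at $t=1$. Between readings its derivative is $\Tr\Sigma_t^{-1}-d/t\ge1/\lambda_{\min}(\Sigma_t)-1/t\ge0$. Therefore
\[
2i_k\ge\int_{1/2}^1\Big(\frac{1}{\lambda_{\min}(\Sigma_t)}-2\Big)dt .
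\]
Let $\sigma=(M+r)^2/\log n$. Call block $k$ \emph{loose} if $\lambda_{\min}(\Sigma_{t-})\ge\sigma$ at some time in it, and let $\rho_k$ be the first such time. A block that is not loose has
\begin{equation}\label{eq:tight}
i_k\ge\frac1{4\sigma}-\frac12>0 .
\end{equation}

We now show that a surviving robot has few loose blocks. The time $\rho_k$ is determined by the seed and the readings before it, so it may be treated as the time of an extra reading with $H=0$. The auxiliary conditional law of $X_{\rho_k}$ is then Gaussian, with covariance between $\sigma I_d$ and $I_d$. Its mean is within $M$ of a point of $\Xo$, and the ball of radius $r$ about that point is outside $\X_r$. The conditional probability of a collision at time $\rho_k$ is thus at least
\[
q=\operatorname{vol}(\B_r)(2\pi)^{-d/2}e^{-(M+r)^2/(2\sigma)}=\operatorname{vol}(\B_r)(2\pi)^{-d/2}\,n^{-1/2}.
\]
Let $S_k$ be the event that there is no collision up to the start of block $k$. The events $S_k\cap\{k\text{ loose},\ X_{\rho_k}\notin\X_r\}$ are disjoint, so $\sum_k\Prob(S_k,\ k\text{ loose})\le1/q$.

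Let $S$ be the event that the run succeeds and $\tau\ge L/2$. Then $S\subset S_k$ for every block. A successful run with $\tau<L/2$ has $\sup_{t\le L/2}|N_t|\ge L/2$. By Doob's inequality, $\Prob(S)\ge1-\delta-2d\eps/L$. The expected number of blocks that are not loose is therefore at least
\[
n\Prob(S)-1/q\ \ge\ (1-\delta)n-d-1/q\ \ge\ (1-\delta)n-C\sqrt n .
\]
Multiplying by \eqref{eq:tight} proves the theorem. \qed

\end{document}
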